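\documentclass[11pt, notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{Exact Values and a Sharp Threshold for\\ Online Learning of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\F_q$ consist of the absolutely continuous functions on $[0,1]$ with $\|f'\|_q\le1$, and let $\opt_p(\F_q)$ be the minimax sum of $p^{\text{th}}$ powers of prediction errors for learning $\F_q$ online. This quantity is at least $1$, and Geneson and Zhou proved that it equals $1$ when $p\ge2+\frac1{q-1}$. We study the true boundary of the region where it equals $1$. For $\frac54\le q<\infty$ the boundary is exactly $p=2$, and $\frac54$ cannot be lowered. For some $q_0<\frac54$, we give an exact formula for $\opt_p(\F_q)$ for all $p\ge2$ and $q\ge q_0$, a range that includes values greater than $1$. As $p\to\infty$, we show that the boundary is
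\[ \frac1{q-1}=p^2\left(\log_2p+\log_2\log_2p+\log_2\frac e2+o(1)\right), \]
and we find the limit of $\opt_p(\F_q)$ throughout the critical window. We also prove that $\opt_p(\F_\infty)=1$ for $p\ge\frac97$. Finally, we extend the bound $\opt_{1+\delta}(\F_q)=\Theta(\delta^{-1/2})$ for $q\ge2$ from powers to all nondecreasing loss functions $\varphi$. For every $q>1$, the optimal total loss is finite if and only if $\int_0^1\varphi(u)^2u^{-3}\,du<\infty$.
\end{abstract}

\section{Introduction}

Picture a surveyor who is sent to one point of a road after another. At each point she estimates the elevation and then measures it. She knows only that the road is not too steep on average. If her second assignment is at the opposite end of the road from her first, one large error is unavoidable. When is this single error the worst that can happen to her, however long the survey lasts? And how severely can small errors be penalized before her total penalty becomes unbounded?

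We study both questions in the model of Kimber and Long \cite{kl}. A function $f$ from a known class $\F$ is hidden. On trial $t=0,\ldots,m$, an algorithm $A$ is shown an input $x_t\in[0,1]$, makes a guess $\hat y_t$, and is then told $f(x_t)$. Trial $0$ is free, so we put
\[ \mathscr L_p(A,\F)=\sup_{f\in\F,\ m,\ x_0,\ldots,x_m}\ \sum_{t=1}^m|\hat y_t-f(x_t)|^p,\qquad \opt_p(\F)=\inf_A\mathscr L_p(A,\F). \]
For $1\le q\le\infty$, the class $\F_q$ consists of the absolutely continuous $f:[0,1]\to\mathbb R$ with $\|f'\|_q\le1$. The functions $\pm x$ show that $\opt_p(\F_q)\ge1$. If equality holds, it persists when $q$ increases, since the class shrinks. It also persists when $p$ increases, since the $\ell^p$ norm of a sequence decreases.

The paper \cite{kl} proved that $\opt_p(\F_q)=1$ for $p,q\ge2$, and that $\opt_p(\F_q)=\infty$ if $p=1$ or $q=1$. Geneson and Zhou \cite[Theorem 1.1]{gz} proved that $\opt_p(\F_q)=1$ whenever $q>1$ and $p\ge2+\frac1{q-1}$. Later, Xie \cite{xie} proved finiteness for all $p,q>1$, and Geneson, Singh, and Wang \cite{gsw} treated functions on $\mathbb R$. To our knowledge, no other finite exact values of $\opt_p(\F_q)$ have been published. For $1<q<\infty$, define
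\[ M(p,q)=\max\left\{b^p+w^p:\ b,w\ge0,\ |b+2w|^q+|b-2w|^q\le2\right\}. \]

\begin{thm}\label{exact}
Let $1<q<\infty$.
\begin{enumerate}
\item[(a)] We have $\opt_p(\F_q)=1$ whenever $p\ge\max\{2,\frac1{2(q-1)}\}$. If $q\ge\frac54$, then $\opt_p(\F_q)=1$ if and only if $p\ge2$. Also, $\opt_2(\F_q)=1$ if and only if $q\ge\frac54$.
\item[(b)] There is a constant $q_0<\frac54$ such that $\opt_p(\F_q)=M(p,q)$ for all $p\ge2$ and $q\ge q_0$.
\end{enumerate}
\end{thm}

For $q$ near $1$, a far smaller $p$ suffices. For $p\ge2$, let $q_c(p)=\inf\{q>1:\opt_p(\F_q)=1\}$. Thus the optimum is $1$ for $q>q_c(p)$, and it exceeds $1$ for $q<q_c(p)$.

\begin{thm}\label{threshold}
As $p\to\infty$,
\[ \frac1{q_c(p)-1}=p^2\left(\log_2p+\log_2\log_2p+\log_2\frac e2+o(1)\right). \]
If $p\to\infty$ and $(q-1)p^2\log_2p\to\lambda\in(0,\infty)$, then
\[ \opt_p(\F_q)\to\max_{k\in\mathbb Z,\ k\ge0}\ (k+1)2^{-k\lambda}. \]
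\end{thm}

Inverting the first formula, the best possible replacement for the exponent $2+\frac1{q-1}$ of \cite{gz} is
\[ (1+o(1))\sqrt{\frac{2}{(q-1)\log_2\frac1{q-1}}}\qquad\text{as }q\to1. \]
The linear interpolation algorithm used in \cite{kl,gz,xie} cannot reach this threshold, so the proof uses a different learner.

For $\delta\in(0,1)$ and $2\le q\le\infty$, Theorem 1.2 of \cite{gz}, which first appeared in \cite{geneson}, states that $\opt_{1+\delta}(\F_q)=\Theta(\delta^{-1/2})$. We strengthen it in two ways. The first is an exact value for Lipschitz functions. By Theorem \ref{exact}, it has no analogue for any finite $q$.

\begin{thm}\label{lip}
We have $\opt_p(\F_\infty)=1$ for $p\ge\frac97$, and $\opt_p(\F_\infty)>1$ for $p\le\frac98$.
\end{thm}

The second removes the restriction to powers. A \emph{loss function} is any nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Define $\mathscr L_\varphi$ and $\opt_\varphi$ by charging $\varphi(|\hat y_t-f(x_t)|)$ on trial $t$.

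\begin{thm}\label{loss}
For every loss function $\varphi$ and all $2\le q\le\infty$,
\[ \opt_\varphi(\F_q)=\Theta\left(\varphi(1)+\left(\int_0^1\frac{\varphi(u)^2}{u^3}\,du\right)^{1/2}\right), \]
with absolute constants. For $1<q<2$ the same holds with constants that depend only on $q$. Linear interpolation attains the upper bound for all $\varphi$ and $q$ simultaneously.
\end{thm}

The choice $\varphi(u)=u^{1+\delta}$ gives back the theorem of \cite{gz}. For $\varphi(u)=u/\ln^\alpha(e/u)$ on $(0,1]$, the optimal loss is finite exactly when $\alpha>\frac12$. Doron-Arad, Mehalel, and Mossel \cite{dmm} gave an upper bound for general classes and metric-like losses by an entropy integral. For this example and bounded Lipschitz functions, their integral converges only when $\alpha>1$.

Section \ref{s:powers} deals with powers. Subsection \ref{ss:lower} contains the adversary strategies for finite $q$. Subsections \ref{ss:linint} and \ref{ss:exact} prove the two parts of Theorem \ref{exact}, Subsection \ref{ss:large} proves Theorem \ref{threshold}, and Subsection \ref{ss:lip} proves Theorem \ref{lip}. Section \ref{s:loss} proves Theorem \ref{loss}, and Section \ref{s:open} lists what remains open.

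\section{Results for $p^{\text{th}}$ powers of errors}\label{s:powers}

We write $\varepsilon=q-1$ and $r=\frac q{q-1}$, with $r=1$ if $q=\infty$. A repeated input can be answered without error, so we assume that all inputs are distinct.

As in \cite{kl}, for a finite nonempty set $S$ of input-value pairs, $f_S$ denotes the function that interpolates $S$ linearly and is constant beyond the extreme inputs. Put $N(S)=\|f_S'\|_q$. By Jensen's inequality, $N(S)\le\|f'\|_q$ for every absolutely continuous $f$ through $S$. In particular, adding points never decreases $N$. A value $y$ is \emph{feasible} at a new input $x$ if $N(S\cup\{(x,y)\})\le1$. If $S$ comes from $f\in\F_q$, the feasible values form a compact interval containing $f(x)$ and $f_S(x)$.

Let $S_t$ be the set revealed on trials $0,\ldots,t$, and let $N_t=N(S_t)$. The algorithm LININT of \cite{kl} guesses $f_{S_{t-1}}(x_t)$, and we denote its absolute error by $\ell_t$.

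A \emph{gap} is an interval between consecutive inputs. Trial $t$ is \emph{interior} if $x_t$ lies in a gap $I_t$ of $S_{t-1}$, and \emph{exterior} otherwise. In either case, $J_t$ is the interval between $x_t$ and the nearest earlier input, with ties broken to the left. The \emph{rise} of an interval $[u,v]$ is $|f(v)-f(u)|$. Since $\|f'\|_1\le1$, the rises of nonoverlapping intervals have sum at most $1$. On an exterior trial, $\ell_t$ is the rise of $J_t$.

\subsection{Lower bounds for finite $q$}\label{ss:lower}

The quantity $M(p,q)$ is an error that the adversary can force with three inputs.

\begin{prop}\label{three}
For $p>0$ and $1<q<\infty$, we have $\opt_p(\F_q)\ge M(p,q)\ge1$. Moreover, $M(p,q)>1$ if $p<2$, or if $p=2$ and $q<\frac54$.
\end{prop}

\begin{proof}
Let $(b,w)$ attain the maximum. The adversary reveals $f(0)=0$, then $f(1)=\pm b$, then $f(\frac12)=\frac12f(1)\pm w$, each time taking the value farther from the guess. The interpolant has absolute slopes $|b+2w|$ and $|b-2w|$, so it lies in $\F_q$. The total error is at least $b^p+w^p$.

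The pair $(1,0)$ gives $M\ge1$. Rescaling the pair $(1,w)$ gives, as $w\to0$,
\[ M(p,q)\ge\frac{1+w^p}{\left(\frac12(1+2w)^q+\frac12(1-2w)^q\right)^{p/q}}=\frac{1+w^p}{1+2p\varepsilon w^2+O(w^4)}. \]
In both stated cases this exceeds $1$ for small $w>0$.
\end{proof}

The adversaries in \cite[Theorem 8]{kl} and \cite[Theorem 2.2]{gz} hide a steep segment by bisection. When $p$ is large, it is much better to scan from left to right.

\begin{thm}\label{scan}
Let $p\ge2$, $1<q<\infty$, and $\beta=p^2/r$. For every $s\in(0,\frac12]$ and integer $k\ge0$,
\[ \opt_p(\F_q)\ge\left(1+k(1-s)^p\right)s^{k\beta}. \]
\end{thm}

\begin{proof}
Let $n=\lfloor s^{-p}\rfloor$ and $b=s^{kp/r}$. The adversary reveals $f(0)=0$ and $f(1)=\pm b$, forcing an error of at least $b$. By symmetry, assume $f(1)=b$.

It then plays $k$ phases. At the start of a phase, one gap has end values $0$ and $b$, and all other gaps are flat. The adversary divides this gap into $n$ equal parts and presents the $n-1$ division points from left to right. It answers $0$ as long as the guesses exceed $sb$. At the first guess that is at most $sb$, it answers $b$ and ends the phase, which then costs at least $(1-s)^pb^p$. If there is no such guess, the phase costs at least
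\[ (n-1)(sb)^p\ge(1-2s^p)b^p\ge(1-s)^pb^p. \]
Either way, the nonflat gap shrinks by a factor of $n$. The final interpolant has $\|f'\|_q=bn^{k/r}\le1$, and $b^p=s^{k\beta}$.
\end{proof}

Define
\[ \gamma(p)=\sup_{0<s\le1/2}\frac{\ln\left(1+(1-s)^p\right)}{\ln(1/s)}. \]
The case $k=1$ gives the following.

\begin{cor}\label{below}
If $p\ge2$ and $p^2/r<\gamma(p)$, then $\opt_p(\F_q)>1$.
\end{cor}

\begin{lem}\label{gamma}
As $p\to\infty$, we have $1/\gamma(p)=\log_2p+\log_2\log_2p+\log_2\frac e2+o(1)$.
\end{lem}

\begin{proof}
Substituting $s=x/p$, we see that $(\ln2)/\gamma(p)$ is the infimum over $0<x\le p/2$ of
\[ Q(x)=\frac{\ln2\cdot\ln(p/x)}{\ln\left(1+(1-x/p)^p\right)}. \]
We must show that this infimum is $Q_0+o(1)$, where $Q_0=\ln p+\ln\frac{\ln p}{\ln4}+1$. At $x=\frac{\ln4}{\ln p}$ we have $Q(x)=\ln(p/x)\left(1+\frac x{\ln4}+O(x^2)\right)=Q_0+o(1)$.

For the other direction, convexity gives $(1+u)\ln(1+u)\le u\ln4$ on $[0,1]$. Hence the derivative of $-\ln\ln(1+e^{-x})$ is at least $\frac1{\ln4}$ for $x\ge0$. Since $(1-x/p)^p\le e^{-x}$, it follows that $Q(x)\ge\ln(p/x)e^{x/\ln4}$. For $x\le1$ this is at least $\ln p-\ln x+\frac{x\ln p}{\ln4}\ge Q_0$. For $1\le x\le\ln p$ it is at least $2(\ln p-\ln\ln p)$, and for $x\ge\ln p$ it is at least $p^{1/\ln4}\ln2$. Both of these exceed $Q_0$ for large $p$.
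\end{proof}

\subsection{Upper bounds for LININT}\label{ss:linint}

The papers \cite{kl,gz,xie} compare the errors of LININT with the increments of $N_t^q$. We use the increments of $N_t^p$ instead, together with the following inequality of Ricard and Xu.

\begin{lem}[{\cite[Theorem 1]{rx}}]\label{rx}
Let $1<q\le2$, let $v\in L^q[0,1]$, and let $\mathbb E$ be a conditional expectation. Then $\|v\|_q^2\ge\|\mathbb Ev\|_q^2+(q-1)\|v-\mathbb Ev\|_q^2$.
\end{lem}

\begin{lem}\label{step}
Let $1<q\le2\le p$. Let $S'=S\cup\{(x,y)\}$, where $x$ is a new input, and put $N=N(S)$, $N'=N(S')$, and $\ell=|y-f_S(x)|$. Then $\ell^p\le c\,(N'^p-N^p)$, where
\begin{itemize}
\item $c=d^{p/r}$ if $x$ lies in no gap and has distance $d$ from the nearest input;
\item $c=\dfrac{(4dd')^{p/(2r)}}{2p\varepsilon}$ if $x$ splits a gap into pieces of lengths $d$ and $d'$.
\end{itemize}
\end{lem}

\begin{proof}
In the first case, $N'^q=N^q+(\ell d^{-1/r})^q$, and the claim follows from $p\ge q$.

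In the second case, let $v=f_{S'}'-f_S'$. By the AM-GM inequality,
\[ \|v\|_q^q=\ell^q(d^{-\varepsilon}+d'^{-\varepsilon})\ge(2\ell)^q(4dd')^{-\varepsilon/2}, \]
so $\ell\le(4dd')^{1/(2r)}\|v\|_q/2$. The function $f_S'$ is the conditional expectation of $f_{S'}'$ for the partition of $[0,1]$ at the inputs of $S$. Lemma \ref{rx} therefore gives $\varepsilon\|v\|_q^2\le N'^2-N^2$. Also $\|v\|_q\le N+N'$. Hence
\[ \left(\frac{\|v\|_q}2\right)^p\le\frac{N'-N}{2\varepsilon}\left(\frac{N+N'}2\right)^{p-1}\le\frac1{2\varepsilon}\int_N^{N'}z^{p-1}\,dz=\frac{N'^p-N^p}{2p\varepsilon}, \]
where the second inequality uses the convexity of $z^{p-1}$.
\end{proof}

Since $d\le1$ and $4dd'\le1$, the case $p=2$ shows that for $1<q\le2$ we always have
\begin{equation}\label{square} \varepsilon\ell^2\le N'^2-N^2. \end{equation}
Summing Lemma \ref{step} over the trials gives the next bound.

\begin{cor}\label{linint}
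For $1<q\le2\le p$, we have $\mathscr L_p(\textnormal{LININT},\F_q)\le\max\left\{1,\frac1{2p(q-1)}\right\}$.
\end{cor}

Theorem \ref{exact}(a) follows from this corollary, Proposition \ref{three}, and the inclusion $\F_q\subseteq\F_2$ for $q\ge2$.

\subsection{An exact formula near $(p,q)=(2,\frac54)$}\label{ss:exact}

Near this point, LININT needs to be corrected on at most one trial. To choose the correction we use Hanner's inequality.

\begin{lem}[\cite{hanner}]\label{hanner}
For $1\le q\le2$ and $u,v\in L^q[0,1]$,
\[ \|u+v\|_q^q+\|u-v\|_q^q\ge\left(\|u\|_q+\|v\|_q\right)^q+\bigl|\|u\|_q-\|v\|_q\bigr|^q. \]
\end{lem}

\begin{lem}\label{critical}
There is $\kappa>0$ with the following property. Suppose $2\le p\le2+\kappa$, $|q-\frac54|\le\kappa$, and $b=N(S)\le1$. Suppose $x$ splits a gap of $S$ into pieces whose lengths $d,d'$ are within $\kappa$ of $\frac12$. Write $N(y)=N(S\cup\{(x,y)\})$. Then there is a guess $\hat y$ such that every feasible $y$ satisfies
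\begin{equation}\label{star} b^p+|y-\hat y|^p+\tfrac45\left(1-N(y)^p\right)\le M(p,q). \end{equation}
\end{lem}

\begin{proof}
After translating and reflecting the values, we may assume that the gap has end values $0$ and $h\in[0,1]$. Then
\[ N(y)^q=R+d^{1-q}|y|^q+d'^{1-q}|h-y|^q, \]
where $R\in[0,1]$ is the contribution of the other gaps. If the lemma is false, there is a sequence of counterexamples with $(p,q,d,d')\to(2,\frac54,\frac12,\frac12)$, along which $R$, $h$, and $b$ converge. We reach a contradiction in each of three cases.

\emph{Case 1: $R\to1$.} Take $\hat y=f_S(x)$. For feasible $y$, define $n_0\le n$ by $n_0^q=b^q-R$ and $n^q=N(y)^q-R\le1-R$. Apply Lemma \ref{step} to the two ends of the gap alone, and then apply the mean value theorem to $z^{p/q}$. This gives
\[ |y-\hat y|^p\le\frac{n^p-n_0^p}{2p\varepsilon}\le\frac1{2p\varepsilon}\left(\frac{1-R}R\right)^{p/q-1}\left(N(y)^p-b^p\right). \]
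The coefficient of $N(y)^p-b^p$ is eventually below $\frac45$. The left side of \eqref{star} is then at most $b^p+\frac45(1-b^p)\le1\le M(p,q)$.

\emph{Case 2: $b\to1$ and $\lim R<1$.} Here $\lim h>0$. Let $[\hat y-w,\hat y+w]$ be the feasible interval. By \eqref{square}, both of its ends tend to $\frac12\lim h$. Let $F(y)=N(y)^p$. Near the limit point, $F''$ is positive and jointly continuous in $y$ and the parameters. So eventually there is $D>0$ with $D\le F''\le\frac54D$ on the feasible interval. Since $F=1$ at both ends, for $y=\hat y+zw$ with $|z|\le1$ we get
\[ \tfrac45(1-F(y))\le\tfrac12Dw^2(1-z^2)\le(1-F(\hat y))(1-z^2)\le(1-b^p)(1-z^2). \]
Let $u\pm v$ be the derivatives of the interpolants of $S\cup\{(x,\hat y\pm w)\}$. Then $\|u\pm v\|_q=1$, $\|u\|_q\ge b$, and $\|v\|_q\ge\|v\|_1=2w$. The right side of Lemma \ref{hanner} is nondecreasing in each norm, so $|b+2w|^q+|b-2w|^q\le2$. Thus $b^p+w^p\le M(p,q)$. As $|z|^p\le z^2$, the left side of \eqref{star} is at most $z^2(b^p+w^p)+1-z^2\le M(p,q)$.

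\emph{Case 3: $\lim b<1$.} Take $\hat y=f_S(x)$ and a feasible $y$ that violates \eqref{star}. Since $|y|\le1$, we may assume that $y$ converges. Use the same letters for the limits, and put $\ell=|y-h/2|$ and $N=N(y)\le1$. With $q=\frac54$ and $n^q=\frac12|h+2\ell|^q+\frac12|h-2\ell|^q$, we have $b^q=R+h^q$, $N^q=R+n^q$, and
\begin{equation}\label{limit} b^2+\ell^2+\tfrac45(1-N^2)\ge1. \end{equation}
If $\ell=0$, then $N=b<1$, contradicting \eqref{limit}. So $\ell>0$. For $0<z\le1$, the binomial series and Bernoulli's inequality give
\[ \tfrac12(1+z)^q+\tfrac12(1-z)^q\ge1+\tfrac q8z^2>\left(1+\tfrac14z^2\right)^{q/2}, \]
which is a strict form of Bonami's two-point inequality \cite{bonami}. If $2\ell\le h$, it yields $n^2>h^2+\ell^2$. If $2\ell>h$, it yields $n^2\ge4\ell^2+\frac14h^2>h^2+\ell^2$. By convexity of $z^{2/q}$, we have $N^2-b^2\ge n^2-h^2>\ell^2$. The left side of \eqref{limit} is therefore less than $N^2+\frac45(1-N^2)\le1$.
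\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(b)]
Let $c_t$ be the coefficient from Lemma \ref{step} on trial $t$. The learner knows it before guessing. Call the trial \emph{critical} if $c_t>1$. Below, $o(1)$ refers to $(p,q)\to(2,\frac54)$ with $p\ge2$, and is uniform over targets and inputs.

A critical trial is interior and has $4dd'>(2p\varepsilon)^{2r/p}=1+o(1)$. Since $d+d'\le1$, both $d$ and $d'$ are $\frac12+o(1)$. From then on, all gaps have length at most $\frac12+o(1)$, and all exterior distances are $o(1)$. Every later trial therefore has $c_t\le4^{-1/5}+o(1)<\frac45$.

The learner follows LININT, except that on the first critical trial it uses the guess from Lemma \ref{critical}. If no trial is critical, Lemma \ref{step} bounds the total error by $1$. Otherwise, it bounds the total before the critical trial by $b^p$, and the total after it by $\frac45(1-N(y)^p)$. By \eqref{star} and Proposition \ref{three}, there is thus $\kappa'>0$ such that $\opt_p(\F_q)=M(p,q)$ for $2\le p\le2+\kappa'$ and $|q-\frac54|\le\kappa'$.

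Put $q_0=\max\{\frac54-\kappa',1+\frac1{4+2\kappa'}\}$. Every remaining pair with $p\ge2$ and $q\ge q_0$ has $2p(q-1)\ge1$. For these pairs, $1\le M(p,q)\le\opt_p(\F_q)=1$ by part (a).
\end{proof}

\subsection{The sharp threshold for large $p$}\label{ss:large}

On the data $f(0)=0$, $f(1)=b$, $f(1/p)=b$ with $b=p^{-1/r}$, LININT has total error $b^p(1+(1-1/p)^p)$. In the range of Theorem \ref{threshold} this tends to $1+1/e$ for every $\lambda$. The learner must therefore give more weight to the far end of a gap.

Throughout this subsection, $p$ exceeds a sufficiently large absolute constant and $p^{-3}\le\varepsilon\le1$. Put
\[ \beta=\frac{p^2}r,\qquad\eta=\frac{10\ln p}p. \]
On an interior trial, let $u$ be the end of $I_t$ that belongs to $J_t$, let $u'$ be the other end, and let
\[ a_t=\frac{|J_t|}{|I_t|}\le\frac12,\qquad g_t=\min\left\{\tfrac12,\ (1-\eta)a_t^{1/(p-2)}\right\}. \]
Note that $g_t\ge a_t$. The algorithm SHIFT guesses the feasible value closest to $(1-g_t)f(u)+g_tf(u')$. On exterior trials it agrees with LININT.

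Fix $f\in\F_q$ and the inputs, let $e_t$ be the absolute error of SHIFT, and let $T=\|f'\|_1\le1$. On an interior trial, let $h_t$, $\rho_t$, and $\rho_t'$ be the rises of $I_t$, of $J_t$, and of the other piece of $I_t$. Moving a guess to the closest feasible value cannot increase its error, so
\begin{equation}\label{two} e_t\le\ell_t+g_th_t\qquad\text{and}\qquad e_t\le(1-g_t)\rho_t+g_t\rho_t'\le(1-g_t)T. \end{equation}
Call a trial \emph{large} if $e_t>1-\eta$, and \emph{small} otherwise. We first show that the small trials contribute very little.

\begin{lem}\label{small}
The sum of $e_t^{p-2}$ over the small trials is at most $4p^{-5}$.
\end{lem}

\begin{proof}
By \eqref{square}, $\sum\ell_t^2\le1/\varepsilon$. We claim that also $\sum a_th_t^q\le1/\varepsilon$, where the sum is over interior trials. H\"older's inequality gives $h_t^q\le|I_t|^\varepsilon\int_{I_t}|f'|^q$. Fix a point $z$ that is not an input. The intervals $I_t$ containing $z$ are nested, and the one following $I_t$ has length at most $(1-a_t)|I_t|$. Since
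\[ \varepsilon a_t|I_t|^\varepsilon\le|I_t|^\varepsilon-\left((1-a_t)|I_t|\right)^\varepsilon, \]
telescoping gives $\sum_{t:z\in I_t}a_t|I_t|^\varepsilon\le1/\varepsilon$. Integrating against $|f'(z)|^q$ proves the claim.

If a small trial is interior and $\ell_t\le g_th_t/p$, then by \eqref{two},
\[ e_t^{p-2}\le3(g_th_t)^{p-2}\le3(1-\eta)^{p-2}a_th_t^q. \]
Every other small trial has $e_t\le(p+1)\ell_t$, and so $e_t^{p-2}\le(p+1)^2(1-\eta)^{p-4}\ell_t^2$. The total is at most
\[ \left(3+(p+1)^2\right)(1-\eta)^{p-4}\varepsilon^{-1}\le2p^2\cdot2p^{-10}\cdot p^3.\qedhere \]
\end{proof}

Several large errors can occur only if $f'$ is highly concentrated, and this forces $T$ below $1$.

\begin{lem}\label{large}
Let $t_0<\cdots<t_k$ be the large trials, where $k\ge0$. For $j\ge1$, trial $t_j$ is interior and $s_j=g_{t_j}$ is less than $\eta$. Moreover,
\[ \sum_{j=0}^ke_{t_j}^p\le\left(1+\sum_{j=1}^k(1-s_j)^p\right)\prod_{j=1}^ks_j^{(1-4\eta)\beta}. \]
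\end{lem}

\begin{proof}
On a large trial, the rise of $J_t$ is at least $e_t$. For an exterior trial the two are equal. For an interior trial, \eqref{two} gives $e_t\le\rho_t+g_t(1-2\rho_t)$. The right side lies between $\rho_t$ and $\frac12$, and $e_t>\frac12$, so $\rho_t\ge e_t$. In this case \eqref{two} also gives $g_t<\eta$.

The case $k=0$ is clear, so let $k\ge1$. Two intervals with rises above $\frac12$ must overlap. Hence $J_{t_j}$ overlaps the earlier gap $J_{t_{j-1}}$, so $t_j$ is interior and $I_{t_j}\subseteq J_{t_{j-1}}$. It follows that $J=J_{t_k}$ has length at most $P=\prod_{j=1}^ka_{t_j}$. Since $s_j<\eta\le e^{-2}$, we have $s_j^\eta\le1-\eta$, and therefore
\begin{equation}\label{prod} P=\prod_{j=1}^k\left(\frac{s_j}{1-\eta}\right)^{p-2}\le\prod_{j=1}^ks_j^{(1-\eta)(p-2)}. \end{equation}
In particular, $P^\eta\le\frac12$.

Let $W$ equal $P^{-1/r}$ on $J$ and $1$ elsewhere, and let $\theta=T^{-1}\int_J|f'|\ge1-\eta$. By H\"older's inequality and the weighted AM-GM inequality,
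\[ 2^{1/r}\ge\|W\|_r\ge\int_0^1|f'|W=T\left(\theta P^{-1/r}+1-\theta\right)\ge TP^{-(1-\eta)/r}. \]
Thus $T\le P^{(1-2\eta)/r}$. Together with \eqref{prod} and $p-2\ge(1-\eta)p$, this gives $T^p\le\prod_js_j^{(1-4\eta)\beta}$. Finally, $e_{t_0}\le T$, and $e_{t_j}\le(1-s_j)T$ for $j\ge1$.
\end{proof}

To obtain a total of exactly $1$, we must treat a single large error more carefully.

\begin{lem}\label{single}
If at most one trial is large, then $\sum e_t^p\le1$.
\end{lem}

\begin{proof}
If no trial is large, use Lemma \ref{small}. Otherwise let $e_{t_0}=1-\delta$ be the large error. It suffices to show that the small trials contribute at most $\delta$. For $\delta\ge\eta/2$ this follows from Lemma \ref{small}, so assume $\delta<\eta/2$.

By the proof of Lemma \ref{large}, $J_{t_0}$ has rise at least $1-\delta$. So the variation of $f$ outside $J_{t_0}$ is at most $\delta$. If $t_0$ were interior, then $J_{t_0}\subseteq J_t$ for some earlier exterior trial $t$. That trial would have error at least $1-2\delta>1-\eta$, and it would also be large. Hence $t_0$ is exterior.

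All earlier inputs therefore lie on one side of $J_{t_0}$, and $e_t\le\delta$ for $t<t_0$ by \eqref{two} and the rule for exterior trials. For $t>t_0$ we have $N_{t-1}\ge1-\delta$. By \eqref{square}, every feasible value is then within $\sqrt{2\delta/\varepsilon}$ of $f_{S_{t-1}}(x_t)$. Both the guess and the true value are feasible, so $e_t^2\le8\delta/\varepsilon$.

Thus $e_t^2\le8p^3\delta$ on every small trial. By Lemma \ref{small}, these trials contribute at most $32p^{-2}\delta\le\delta$.
\end{proof}

We can now match Corollary \ref{below}.

\begin{thm}\label{fine}
As $p\to\infty$, we have $q_c(p)-1=\dfrac{\gamma(p)}{p^2}\left(1+O\left(\dfrac{\ln p}p\right)\right)$.
\end{thm}

\begin{proof}
Write $\gamma=\gamma(p)$, and choose $q$ so that $\beta=(1+6\eta)\gamma$. By Lemma \ref{gamma}, for large $p$ we have $p^{-3}\le\varepsilon\le1$ and $\eta\gamma\ge6/p$. Also $(1-4\eta)\beta\ge(1+\eta)\gamma$.

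We show that SHIFT has total error at most $1$. By Lemma \ref{single}, we may assume $k\ge1$ in Lemma \ref{large}. The definition of $\gamma$ gives
\[ 1+\sum_{j=1}^k(1-s_j)^p\le\prod_{j=1}^k\left(1+(1-s_j)^p\right)\le\prod_{j=1}^ks_j^{-\gamma}. \]
By Lemmas \ref{small} and \ref{large}, the total error is at most
\[ \prod_{j=1}^ks_j^{\eta\gamma}+4p^{-5}\le e^{-6/p}+4p^{-5}\le1. \]
With Corollary \ref{below}, this shows that $\gamma\le p^2(q_c(p)-1)/q_c(p)\le(1+6\eta)\gamma$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
The first statement follows from Theorem \ref{fine} and Lemma \ref{gamma}. For the second, $\beta\log_2p\to\lambda$, so $s^\beta\to2^{-\lambda}$ whenever $\ln(1/s)\sim\ln p$. For each fixed $k$, Theorem \ref{scan} with $s=1/(p\ln p)$ gives $\liminf\opt_p(\F_q)\ge(k+1)2^{-k\lambda}$. Conversely, Lemmas \ref{small} and \ref{large} give
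\[ \opt_p(\F_q)\le4p^{-5}+\max_{k\ge0}\,(k+1)\xi^k,\qquad\text{where }\xi=\eta^{(1-4\eta)\beta}\to2^{-\lambda}. \]
The maximum is continuous in $\xi\in(0,1)$, since locally only finitely many $k$ matter.
\end{proof}

\subsection{An exact result for $q=\infty$}\label{ss:lip}

\begin{prop}
For $p\le\frac98$, we have $\opt_p(\F_\infty)>1$.
\end{prop}

\begin{proof}
The adversary reveals $f(0)=0$ and $f(1)=\pm\frac34$, forcing an error of at least $\frac34$. Assume the sign is positive. It maintains one gap, of length $L$, across which $f$ changes by $L-\frac14$; all other gaps have slope $1$. It presents the midpoint of this gap and gives slope $1$ to one of the halves. The two possible answers differ by $\frac14$, so it can force an error of at least $\frac18$. After three such trials the gap has slope $-1$, and the interpolant lies in $\F_\infty$. The total error is at least $(\frac34)^{9/8}+3\cdot8^{-9/8}>0.723+0.289>1$.
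\end{proof}

By monotonicity in $p$, the next result completes the proof of Theorem \ref{lip}.

\begin{thm}
For $p=\frac97$, we have $\mathscr L_p(\textnormal{LININT},\F_\infty)\le1$.
\end{thm}

\begin{proof}
Give a gap of length $L$ and slope $\mu$ the weight $\frac p2L^p(1-\mu^2)\ge0$. We track the total error plus the total weight of the gaps.

An exterior trial that creates a gap of length $d$ and slope $\mu$ increases this sum by $d^p(|\mu|^p+\frac p2(1-\mu^2))$. By concavity of $z^{p/2}$, this is at most $d^p\le d$. These lengths add up to at most $1$, so it remains to show that interior trials do not increase the sum.

By scaling, suppose a gap of length $1$ and slope $\mu$ is split into pieces of lengths $a,b$ and slopes $\mu_1,\mu_2\in[-1,1]$. With $\sigma=|\mu_1-\mu_2|$, the error is $ab\sigma$, and
\[ 1-\mu^2=a(1-\mu_1^2)+b(1-\mu_2^2)+ab\sigma^2. \]
Bernoulli's inequality shows that $a-a^p$ and $b-b^p$ are both at least $\frac27ab$. Also $\mu_1^2+\mu_2^2\le1+(1-\sigma)^2$. Hence the total weight falls by at least
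\[ \frac9{14}ab\left(\frac27\sigma(2-\sigma)+\sigma^2\right)=ab\sigma\cdot\frac9{14}\cdot\frac{4+5\sigma}7. \]
By the weighted AM-GM inequality,
\[ \frac9{14}\cdot\frac{4+5\sigma}7\ge\frac9{14}\left(\frac45\right)^{5/7}\left(\frac{5\sigma}2\right)^{2/7}\ge\left(\frac\sigma4\right)^{2/7}\ge(ab\sigma)^{2/7}, \]
where the middle step holds because $100(\frac9{14})^7(\frac45)^5>1.48$. So the weight falls by at least $(ab\sigma)^p$.
\end{proof}

\section{A generalization to arbitrary loss functions}\label{s:loss}

For a loss function $\varphi$ and $1<q\le\infty$, define
\[ \Lambda(\tau)=r\sup_{0<u\le\tau}\frac{\varphi(u)}u+\left(r\int_0^\tau\frac{\varphi(u)^2}{u^3}\,du\right)^{1/2}. \]
We will show that $\opt_\varphi(\F_q)$ lies between $\Lambda(\frac14)$ and $\Lambda(1)$, up to absolute constants. We begin with two adversaries. The first runs the bisection strategy of \cite{kl,gz} in many gaps.

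\begin{lem}\label{bisect}
For $0<u\le\frac14$, we have $\opt_\varphi(\F_q)\ge\frac{r\varphi(u)}{16u}$.
\end{lem}

\begin{proof}
Let $n=\lfloor\frac1{4u}\rfloor\ge\frac1{8u}$ and $k=\lfloor r\rfloor\ge\frac r2$. The adversary reveals $f(i/n)=2ui$ for $0\le i\le n$. In each of the $n$ gaps, it presents the midpoint of the nonflat part $k$ times in succession, and answers with the end value farther from the guess. This forces $nk$ errors of at least $u$. The final slope is at most $2^{k-1}$ on a set of measure $2^{-k}$, and zero elsewhere. So $\|f'\|_q\le2^{k/r-1}\le1$.
\end{proof}

The second perturbs midpoints while avoiding steep gaps. That idea is due to Long \cite{long} and is also used in \cite{gz}. We control the steep gaps by entropy, which works for all $q$ at once.

\begin{lem}\label{cascade}
Suppose $0<z_n\le\frac1{16n}$ for $1\le n\le m$, and $\sum nz_n^2\le\frac r{1536}$. Then $\opt_\varphi(\F_q)\ge\sum\varphi(z_n)$.
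\end{lem}

\begin{proof}
The adversary reveals $f(0)=0$ and $f(1)=\frac14$. It keeps $G=4f_S'$ nonnegative, so $G$ is a probability density. Let $E=\int G\ln G=\int(G\ln G-G+1)$, where the last integrand is nonnegative. We show by induction that before step $n$ there are $n$ gaps and $E\le128\sum_{j<n}jz_j^2\le\frac r{12}$.

Where $G>2^r$, we have
\[ G\ln G-G+1\ge G(r\ln2-1+2^{-r})\ge rG(\ln2-\tfrac12)\ge\tfrac16rG. \]
The middle step holds because $r\ln2-1+2^{-r}$ is convex in $r$ and vanishes at $0$. So these gaps carry at most half of the mass of $G$, and some gap with $G\le2^r$ has rise $h\ge\frac1{8n}$.

The adversary presents the midpoint $x$ of that gap and answers $f_S(x)\pm z_n$, whichever is farther from the guess. This multiplies $G$ by $1\pm\theta$ on the two halves, where $\theta=2z_n/h\le1$. Thus $E$ increases by
\[ 2h\left((1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\right)\le4h\theta^2\le128nz_n^2, \]
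which completes the induction. At the end, $G\le2^{r+1}\le4^r$, so $\|G\|_q\le\|G\|_1^{1/q}\|G\|_\infty^{1/r}\le4$ and $f_S\in\F_q$.
\end{proof}

The next lemma shows that the errors of LININT split into two families that match these adversaries. Its first step is a version of a dichotomy of Xie \cite[Section 2]{xie}.

\begin{lem}\label{split}
Let $1<q\le2$ and $f\in\F_q$. The errors $\ell_t$ can be divided into two families. The first has sum at most $7r$. The second can be listed as $z_1,z_2,\ldots$ with $\sum nz_n^2\le12r$.
\end{lem}

\begin{proof}
On an interior trial, let $\mu_t$ be the slope of $f_{S_{t-1}}$ on $I_t$, and put
\[ d_t=|J_t|,\qquad\omega_t=d_t(1+|\mu_t|),\qquad Z=|\mu_t|+\ell_t/d_t. \]
Suppose $\ell_t>0$. Subtracting from $|z|^q$ its tangent line at $\mu_t$ does not change $N_t^q-N_{t-1}^q$, and it makes the contribution of each piece of $I_t$ nonnegative. The slope on $J_t$ changes by $\ell_t/d_t$, and $(|z|^q)''\ge\varepsilon Z^{q-2}$ for $0<|z|\le Z$. Using $Z^{2-q}\le1+Z$, we obtain
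\[ N_t^q-N_{t-1}^q\ge\frac{\varepsilon\ell_t^2}{2d_tZ^{2-q}}\ge\frac{\varepsilon\ell_t^2}{2(\omega_t+\ell_t)}. \]
Since $1/\varepsilon\le r$, the interior trials satisfy $\sum\ell_t^2/(\omega_t+\ell_t)\le2r$.

The first family consists of the exterior trials, whose errors sum to at most $1$, and the interior trials with $\ell_t>\omega_t/2$, whose errors sum to at most $6r$. The remaining trials form the second family, and they satisfy $\sum\ell_t^2/\omega_t\le3r$.

Let $\nu$ be the measure with density $1+|f'|$, whose mass is at most $2$. In the second family, each piece of $I_t$ has length at least $d_t$ and rise at least $|\mu_t|d_t-\ell_t$. So each piece has $\nu$-mass at least $\omega_t/2$. Consider $n$ of these trials with $\omega_t\ge s$. Any two of their inputs are separated by mass at least $s/2$, because one piece created by the later trial lies between them. The same mass lies to the left of the leftmost input. Hence $ns/2\le2$. If we list the second family by decreasing $\omega_t$, the $n^{\text{th}}$ trial therefore has $\omega_t\le4/n$, and $\sum nz_n^2\le12r$.
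\end{proof}

\begin{thm}\label{sandwich}
There are absolute constants $c,C>0$ such that for every loss function $\varphi$ and $1<q\le\infty$,
\[ c\,\Lambda(\tfrac14)\le\opt_\varphi(\F_q)\le\mathscr L_\varphi(\textnormal{LININT},\F_q)\le C\,\Lambda(1). \]
\end{thm}

\begin{proof}
Let $\psi_k=2^k\varphi(2^{-k})$. Since $\varphi$ is nondecreasing, for all $v>0$ we have
\begin{equation}\label{dyadic} \frac23\int_{v/2}^v\frac{\varphi(u)^2}{u^3}\,du\le\frac{\varphi(v)^2}{v^2}\le\frac83\int_v^{2v}\frac{\varphi(u)^2}{u^3}\,du. \end{equation}

For the upper bound we may assume $q\le2$, since $\F_q\subseteq\F_2$ and $1\le r\le2$ when $q\ge2$. All errors of LININT are at most $1$, so the first family in Lemma \ref{split} costs at most $7r\sup_{u\le1}\varphi(u)/u$. Let $n_k$ be the number of errors of the second family in $(2^{-k-1},2^{-k}]$. Their indices sum to at least $n_k^2/2$, so $\sum_{k\ge0}(n_k2^{-k})^2\le96r$. By the Cauchy--Schwarz inequality, the second family costs at most $(96r\sum_{k\ge0}\psi_k^2)^{1/2}$. This is $O(\Lambda(1))$ by \eqref{dyadic} and $\psi_0=\varphi(1)$.

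For the lower bound, let $B=\sup_{u\le1/4}\varphi(u)/u$. Lemma \ref{bisect} gives $\opt_\varphi(\F_q)\ge rB/16$, so we may assume that $B$ is finite. Fix $K\ge2$ and let $\Psi=(\sum_{k=2}^K\psi_k^2)^{1/2}$. By \eqref{dyadic}, it suffices to show that $\opt_\varphi(\F_q)\ge\sqrt r\,\Psi/1024$. If $\Psi\le64\sqrt rB$, we have already shown this. Otherwise, put
\[ w_k=\frac{\sqrt r\,\psi_k}{64\Psi}\le\frac1{64},\qquad W_k=\sum_{j=2}^kw_j2^{j-k}\le\frac1{32}. \]
Let $z_1,z_2,\ldots$ consist of $\lfloor w_k2^k\rfloor$ copies of $2^{-k}$ for $k=2,\ldots,K$, in this order. If $z_n=2^{-k}$, then $n\le2^kW_k$. Hence $nz_n\le\frac1{32}$, and the Cauchy--Schwarz inequality gives
\[ \sum nz_n^2\le\sum w_kW_k\le2\sum w_k^2=\frac r{2048}. \]
By Lemma \ref{cascade},
\[ \opt_\varphi(\F_q)\ge\sum_{k=2}^K(w_k2^k-1)\varphi(2^{-k})\ge\frac{\sqrt r\,\Psi}{64}-\frac B2\ge\frac{\sqrt r\,\Psi}{128}.\qedhere \]
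\end{proof}

\begin{proof}[Proof of Theorem \ref{loss}]
Let $H=(\int_0^1\varphi(u)^2u^{-3}\,du)^{1/2}$. We have $\varphi(u)/u\le2\varphi(1)$ for $\frac12\le u\le1$, and $\varphi(u)/u\le2H$ for $u\le\frac12$ by \eqref{dyadic}. So $\Lambda(1)\le3r(\varphi(1)+H)$. Conversely, the functions $\pm x$ give $\opt_\varphi(\F_q)\ge\varphi(1)$, and splitting the integral at $\frac14$ gives $H\le\Lambda(\frac14)+3\varphi(1)$. Now apply Theorem \ref{sandwich}, recalling that $r\le2$ for $q\ge2$.
\end{proof}

\section{Discussion and open problems}\label{s:open}

The results above decide whether $\opt_p(\F_q)=1$ for every $p$ when $q_0\le q<\infty$. For $1<q<q_0$ they locate the boundary only asymptotically, as $q\to1$. Our constant $q_0$ comes from a compactness argument, and we have no explicit value for it. It would be interesting to find the whole set on which $\opt_p(\F_q)=M(p,q)$. This set does not contain every pair with $p\ge2$: we always have $M(p,q)\le1+2^{-p}$, while the limit in Theorem \ref{threshold} exceeds $1$ for $\lambda<1$.

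For Lipschitz functions, the exponent at which the optimum becomes $1$ lies between $\frac98$ and $\frac97$. We did not optimize either bound, and the exact exponent is open.

The two sides of Theorem \ref{sandwich} agree up to a factor independent of $q$ whenever $\varphi(1)/\varphi(\frac14)$ is bounded. Theorem \ref{threshold} shows that losses which grow steeply near $1$ behave differently. A bound that is sharp uniformly in both $\varphi$ and $q$ would have to account for both behaviors.

\begin{thebibliography}{99}

\bibitem{bonami} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel, Online realizable regression and applications for ReLU networks. arXiv:2602.19172 (2026).

\bibitem{geneson} J. Geneson, Sharper bounds for online learning of smooth functions of a single variable. arXiv:2105.14648 (2021).

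\bibitem{gsw} J. Geneson, K. Singh, and A. Wang, Online learning of smooth functions on $\mathbb R$. arXiv:2604.03525 (2026).

\bibitem{gz} J. Geneson and E. Zhou, Online learning of smooth functions. \emph{Theoret. Comput. Sci.} (2023). arXiv:2301.01434.

\bibitem{hanner} O. Hanner, On the uniform convexity of $L^p$ and $l^p$. \emph{Ark. Mat.} 3 (1956), 239--244.

\bibitem{kl} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. \emph{Theoret. Comput. Sci.} 148 (1995), 133--156.

\bibitem{long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. \emph{Theoret. Comput. Sci.} 241 (2000), 25--35.

\bibitem{rx} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality. \emph{Ann. Probab.} 44 (2016), 867--882.

\bibitem{xie} W. Xie, Worst-case error bounds for online learning of smooth functions. \emph{Proceedings of the 39th Conference on Learning Theory}, PMLR 336 (2026), 6858--6884. arXiv:2502.16388.

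\end{thebibliography}

\end{document}
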